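# Low-diameter graph connectivity in sublogarithmic steps using randomized label propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

In label propagation each vertex publishes a few labels and each edge is rewired using the labels of its endpoints. No vertex is reached by computing its address. On a graph with $n$ vertices and components of diameter at most $D$, such algorithms are known to find the connected components in $O(\min\{D,\log n\})$ steps. The algorithms that do better for small $D$ in linear space depend on sorting or hash tables. We ask how fast label propagation itself can be.

We give a randomized label propagation algorithm that takes $O(\sqrt{\log n\log D})$ steps with high probability, which is $o(\log n)$ whenever $D=n^{o(1)}$. It keeps one constant-size record per vertex and per directed edge, and combines values only by minimum reduction. We also prove two lower bounds for deterministic label propagation with a constant number of labels per vertex. Both hold however many edges the algorithm creates. If identifiers are only compared, then $\Omega(\min\{D,\log n\})$ steps are necessary, which is tight. If arbitrary computation on identifiers and one global flag per step are allowed, then $\Omega((\log n)^{1/4})$ steps are still necessary on forests of diameter $O(\sqrt{\log n})$.

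## 1 Introduction

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices and $m$ edges, and let $D\ge2$ bound the diameter of each connected component. The task is to give all vertices of a component one common label, itself a vertex of that component. Logarithms are base two.

Burkhardt [3] proposed to do this by label propagation alone. In his algorithm a vertex $v$ keeps the least label $l(v)$ it has seen, and a directed edge $(v,u)$ is either reversed or replaced by $(u,l(v))$. A step needs only a minimum reduction and a lookup, so the method moves easily between parallel, streaming and MapReduce platforms. He conjectured that it converges in $O(\log n)$ steps. Many other connectivity algorithms have the same form [13, 16, 18, 19], and some provably meet that bound.

Large networks tend to have small diameter, and the only evident limit on the method is $\Omega(\log D)$ steps. Hash-to-Min was conjectured to reach this limit [18] until Andoni et al. [1] found a counterexample. Liu and Tarjan [16] name $O(\log D)$ as the harder goal for simple labeling algorithms. Nearly log-diameter time has since been achieved by other means [1, 2, 7, 17]. This leaves a question about the whole framework: can any label propagation rule beat $\min\{D,\log n\}$?

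We show that a randomized rule can, and that a deterministic comparison-based rule cannot. The randomized rule is summarized as follows.

- Replace each endpoint of every edge by its best neighbor, where "best" is decided by slowly rising random levels. At regular intervals, let each vertex join together the labels that its former neighbors now carry.

A vertex hands out only a few names per step, so we spend $O(\log b)$ steps to join $b^2$ labels in pairs. If the former neighbors carry more labels than that, the level near the vertex keeps rising, and each level is about $b$ times rarer than the one below. A shortest path therefore costs about $\log b\cdot\log D$ steps of joining and $\log n/\log b$ steps of rising. Balancing the two gives our bound.

The lower bounds use the same bottleneck. A vertex cannot advertise all of its directions, and against a deterministic rule we can hide the important path among those it never advertises.

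## 2 Our contribution

We prove three results about label propagation, which is defined in Section 3.

Theorem 1 gives a randomized algorithm that halts in $O(\sqrt{\log n\log D})$ steps with high probability. It does $O(m+n)$ work per step, does not need to know $D$, and never returns a wrong answer. To our knowledge it is the first label propagation algorithm to take $o(\log n)$ steps on all graphs of logarithmic diameter.

Theorem 2 shows that deterministic comparison-based algorithms with $k$ labels per vertex need $\Omega(\min\{D,\log n/\log k\})$ steps. One graph defeats all of them at once. For constant $k$ their worst-case complexity is therefore $\Theta(\min\{D,\log n\})$.

Theorem 3 removes the restriction to comparisons, at the price of a weaker bound. It implies that no deterministic label propagation algorithm with constant $k$ and one global flag per step converges in $(\log D+\log\log n)^{O(1)}$ steps.

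**Table 1.** Comparison with earlier bounds. Label propagation uses a constant number of labels per vertex.

| Model | Steps | Class | Reference |
|---|---|---|---|
| Label propagation | $O(\min\{D,\log n\})$ | deterministic, comparisons | folklore and [16] |
| CRCW PRAM, with hash tables | $O(\log D+\log\log n)$ | randomized | [17] |
| MPC, with sorting | $O(\log D+\log\log n)$ | deterministic | [7] |
| Label propagation | $O(\sqrt{\log n\log D})$ | randomized | Theorem 1 |
| Label propagation | $\Omega(\min\{D,\log n\})$ | deterministic, comparisons | Theorem 2 |
| Label propagation | $\Omega(\min\{\sqrt D,(\log n)^{1/4}\})$ | deterministic | Theorem 3 |

Our algorithm is slower than the best algorithms in the stronger PRAM and MPC models. We do not show that it is optimal among randomized label propagation algorithms.

Section 4 reviews related work. Section 5 analyzes the principal algorithm and Section 6 implements it. Sections 7 and 8 contain the lower bounds.

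## 3 Computational models

A *name* is a reference to a vertex. Names can be copied, but data cannot be turned into a name, as in a pointer machine [6]. Each vertex also has a distinct *identifier* in $\{1,\dots,n\}$, which orders the names.

**Definition 1.** A *label propagation algorithm with $k\ge2$ labels* maintains a multiset of *records*. A record holds a sequence of one to $k$ names and some data. Initially there is a record $(v)$ for each vertex and records $(v,u),(u,v)$ for each edge, all with empty data. A step has two halves.

1. *Label update.* Each vertex $v$ sees the records that name it. It publishes data and $k$ *labels*, each of which is $v$ or a name in one of those records. It may also send each of those records a private reply that contains no name.
2. *Rewiring.* Each record sees what the vertices it names have published, and their replies to it. It is replaced by finitely many records, whose names are taken from its own names and those labels.

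The rules may depend on $n$, on the step number, and on a global one-bit *flag* broadcast before each step. The algorithm has *converged* when all vertices of each component publish the same first label.

Names never leave their component, so different components have different labels. Our lower bounds put no limit on the number of records, the size of the data, or local computation, and they let the flag be any function of the global state.

Our upper bound uses much less. Call an algorithm *in-place* if $k$ is constant, each record is replaced by exactly one record, data have $O(\log n)$ bits, every published item is the minimum of values offered by records, and there are no replies. Its flag reports whether any record raised it in the previous step. An in-place step takes constant time with $2m+n$ processors on the minimum-combining CRCW PRAM used in [3, 16].

**Definition 2.** An algorithm is *comparison-based* if each vertex and record makes its choices from the data it sees and the relative order of the names it sees, without otherwise reading identifiers.

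The algorithms of Burkhardt [3] and of Liu and Tarjan [16] fit Definitions 1 and 2, with constant $k$ and constant slowdown. So do Hash-to-Min [18], the large-star and small-star operations [13], and Shiloach–Vishkin [19] with write conflicts resolved by minimum. The record $(v)$ stores the parent of $v$, and a shortcut reads the label published by that parent. A list of neighbors becomes one record per entry. Replies let a vertex tell a record that it is a duplicate.

## 4 Related work

*Plain propagation*, in which every vertex repeatedly takes the least label in its closed neighborhood, needs at most $D$ rounds. Shiloach and Vishkin [19] obtained $O(\log n)$ steps, and Liu and Tarjan [16] proved the same bound for their much simpler Algorithm R. Running plain propagation beside R and taking the smaller label gives the first row of Table 1.

The earlier lower bounds we know of either concern particular rules or use graphs of large diameter [14, 16]. The closest to Theorem 2 is the example of Andoni et al. [1, Appendix I], which Burkhardt also used in his experiments. It is a grid with a bridge vertex, where small labels in one direction distract Hash-to-Min from the direction that leads to the bridge. We keep the bridge and the idea of distraction, but use many directions so that every rule misses one. The use of order symmetry against comparison-based algorithms goes back to Frederickson and Lynch [10], and Göös, Hirvonen and Suomela [12] used ordered Cayley graphs for this purpose. Theorem 3 unrolls a graph of high girth into a tree, a device familiar from [15].

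An $O(\log D)$ bound has been stated for the Contour algorithm [8]. Theorem 2 excludes such a bound for any algorithm that is deterministic and fits Definitions 1 and 2 with constant $k$.

Andoni et al. [1] introduced the strategy of adding edges until neighborhoods are large and then contracting. Behnezhad et al. [2] added vertex levels and a potential on shortest paths, and Coy and Czumaj [7] derandomized their algorithm. Liu, Tarjan and Zhong [17] moved it to the PRAM with hash tables and random level increases. Our levels and potential are adapted from [2, 17].

Those algorithms gather a large neighborhood in constant time, by sorting or by indexing a table. We instead gather slowly, and compensate by running many cheap contraction rounds between two gatherings. Lemma 2 is what makes this work.

## 5 Principal algorithm

Algorithm 1 works on an undirected multigraph $H$ with a loop at every vertex, so the neighborhood $N(v)$ contains $v$. The vertices of $H$ are the endpoints of its current edges. Loops are relabeled like other edges, so every vertex of $H$ always has one. There are two integer parameters, $s\ge12$ and $d\ge1$.

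For now we assume that each vertex owns a *table*, a complete binary tree of depth $4s$ whose nodes each store at most one name. Section 6 builds the tables. They are used as digital search trees [4].

**Definition 3.** Suppose each name has a string of $4s$ bits. To *insert* a multiset of names in an empty table, start all copies at the root. A node stores the least name that reaches it, and all copies of that name stop. The other copies move to the child given by the next bit of their string. A name that is not stored by depth $4s$ is *lost*.

**Algorithm 1**

```
 1  set the level λ(v) := 0 for every vertex v
 2  for block = 1, ..., 10d do
 3      every edge remembers its endpoints
 4      for round = 1, ..., 2s do
 5          for all v: add one to λ(v) with probability 2^(-s)
 6          for all v: l(v) := least vertex of highest level in N(v)
 7          for all edges {u,v}: replace {u,v} by {l(u),l(v)}
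 8      let f be the composition of the 2s maps l of this block
 9      for all v: draw a new string of 4s random bits
10      for all remembered {x,y}: insert f(y) in the table of x
                                  and f(x) in the table of y
11      for all x: add an edge between every two names in the
                   table of x, then empty the table
12  perform lines 6 and 7 once more
```

All random choices are independent. Relabeling maps each walk to a walk of the same length. It also never lowers the level at a position of the walk, because $v\in N(v)$.

**Lemma 1.** *If at most $4^s$ distinct names with independent random strings are inserted in a table, then a given one of them is lost with probability at most $2^{-2s^2-s}$.*

*Proof.* Suppose $y$ is lost. For each $i=2s+1,\dots,4s$, the node of depth $i$ on the route of $y$ stores another name $z_i$. These names are distinct, and the string of $z_i$ agrees with that of $y$ in its first $i$ bits. A union bound over the choices of the $z_i$ gives probability at most
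$$\prod_{i=2s+1}^{4s}4^s\,2^{-i}=2^{-s(2s+1)}.\qquad\blacksquare$$

Let $y,x,z$ be a walk in $H$ at the start of a block. We say that $x$ *rises* if the level of $f(x)$ at the end of the block exceeds the level of $x$ at the start by at least $s$. We say that $x$ is *bypassed* if $f(y)$ and $f(z)$ are equal or adjacent at the end of the block.

**Lemma 2.** *Given any history before the block, the probability that $x$ neither rises nor is bypassed is at most $2^{1-2s^2}$.*

*Proof.* Let $x_j$ and $S_j$ be the images of $x$ and $N(x)$ after $j$ rounds of the block, and let $\mu_j$ be the level of $x_j$ at that time. The sizes $|S_j|$ never increase, and every member of $S_j$ is adjacent to $x_j$.

Fix an odd $j<2s$. In round $j$ each member of $S_{j-1}$ could have chosen $x_{j-1}$ as its label. Hence every member of $S_j$ has level at least $\mu_{j-1}$. If one of them gains a level in round $j+1$, then $x_j$ sees it in line 6, and
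$$\mu_{j+1}\ge\mu_{j-1}+1.$$

Call $j$ unlucky if $|S_j|>4^s$ and no member of $S_j$ gains a level in round $j+1$. The set $S_j$ is fixed before those coins are tossed, so this has probability at most $(1-2^{-s})^{4^s}\le e^{-2^s}$. The probability that some odd $j$ is unlucky is at most $se^{-2^s}\le2^{-2s^2}$.

If no $j$ is unlucky and $|S_{2s}|>4^s$, then the displayed inequality holds for all $s$ odd values of $j$, so $x$ rises.

If $|S_{2s}|\le4^s$, then Lemma 1 applies to the table of $x$, since the strings are drawn after $S_{2s}$ is fixed. Both $f(y)$ and $f(z)$ are stored, except with probability at most $2\cdot2^{-2s^2-s}\le2^{-2s^2}$. When both are stored, line 11 makes $x$ bypassed. ∎

**Lemma 3.** *Suppose $H$ starts with at most $n$ vertices and its components have diameter at most $2^d$. Then Algorithm 1 maps each component to a single vertex, except with probability at most $n\,2^{-s^2d/2}+n^2\,2^{-5s^2d}$.*

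*Proof.* A vertex tosses at most $20sd$ coins. It reaches level $sd$ with probability at most
$$\binom{20sd}{sd}2^{-s^2d}\le(20e\,2^{-s})^{sd}\le2^{-s^2d/2},$$
because $20e<2^6\le2^{s/2}$. Summing over vertices gives the first term.

Fix two vertices of one component and a shortest path between them. For the analysis we maintain a walk between their images. Give an interior position of the walk the weight $2^{-\lambda/s}$, where $\lambda$ is the level of the vertex there. Let $\Phi$ be the total weight. Initially $\Phi<2^d$.

In a block, divide the interior positions into those that rise, those that do not rise but are bypassed, and those that *fail* to do either. Let $\Phi_1,\Phi_2,\Phi_3$ be their weights at the start of the block. Apply $f$ to the walk. Then delete either the odd-numbered or the even-numbered positions of the second kind, whichever had more weight. No two deleted positions are consecutive, so the result is a walk in the new graph with the correct ends. Its weight is at most
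$$\tfrac12\Phi_1+\tfrac12\Phi_2+\Phi_3=\tfrac12(\Phi+\Phi_3).$$

Call the block bad if $\Phi_3>\Phi/2$. No block increases $\Phi$, and a block that is not bad multiplies it by at most $3/4$. By Lemma 2 and Markov's inequality, a block is bad with probability at most $2^{2-2s^2}$, whatever happened earlier. So the probability that at least $5d$ of the $10d$ blocks are bad is at most
$$2^{10d}\,(2^{2-2s^2})^{5d}\le2^{-5s^2d}.$$
Summing over pairs of vertices gives the second term.

Outside these events every walk ends with $\Phi<2^d(3/4)^{5d}<2^{-d}$. All levels are below $sd$, so one interior position would weigh more than $2^{-d}$. Hence none remains, and each component of $H$ is a clique. In line 12 all its vertices choose the same label. ∎

## 6 Implementation

We now run Algorithm 1 in place. The record $(v)$ holds a constant number of registers for $v$. In $O(1)$ steps a record can read the registers of a vertex it names. It can also offer a value for one of them: the vertex publishes the least offer and its own record copies it.

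We need vertices to serve as table nodes and records to hold the added edges. Both come from contracting the input for a short time. This uses deterministic coin tossing [5, 11] in the following form. Suppose some objects have distinct tags of $O(\log n)$ bits, and each object $A$ points to an object $p(A)\ne A$. Then $O(\log^*n)$ rounds give a coloring with six colors in which $A$ and $p(A)$ always differ. In each round $A$ reads only the current color of $p(A)$.

**Lemma 4.** *Let $h=O(\log n)$ and suppose the vertices have distinct tags of $O(\log n)$ bits. In $O(h\log^*n)$ in-place steps we can partition $V$ into connected clusters, each with a leader whose name is held by all its vertices. Every cluster that is not a whole component carries a complete binary tree of depth $h$ such that:*

1. *the internal nodes are distinct vertices of the cluster and hold the names of their children;*
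2. *the leaves are distinct vertices of the cluster and know their $h$-bit positions;*
3. *the leader holds the name of the root.*

A vertex may serve both as a leaf and as an internal node.

*Proof.* Start with singleton clusters, each a tree of depth zero. We show how to increase the depth by one. Clusters that are whole components do nothing.

Each other cluster $A$ lets $p(A)$ be the adjacent cluster with the least leader. The edge records find it by offering leaders to one another. Color the clusters with six colors as above, using the tags of the leaders.

For each color in turn, every unmatched cluster $A$ of that color proposes to $p(A)$, and every unmatched recipient accepts its least proposal. A recipient has a different color, so it is not proposing at that time. At the end, for each $A$, either $A$ or $p(A)$ is matched.

Merge each matched pair $A,B$ together with the unmatched clusters that point to either. The leader of the recipient $A$ leads the new cluster. The leader of $B$ becomes the new root, and its children are the roots of $A$ and $B$. A vertex becomes an internal node only when it stops being a leader, so internal nodes are distinct. The leaves of $A$ prefix $0$ to their positions and those of $B$ prefix $1$. The trees of the unmatched clusters are discarded. Each vertex learns these changes from its old leader in $O(1)$ steps. ∎

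**Theorem 1.** *For every constant $c>0$ there is a randomized, comparison-based, in-place label propagation algorithm that halts in $O(\sqrt{\log n\log D})$ steps with probability at least $1-n^{-c}$. It is not given $D$, and whenever it halts it has found the connected components.*

*Proof.* We may assume $n\ge4$. First we describe one *attempt*, for a value $d$ with $\lceil\log\log n\rceil\le d\le\lceil\log n\rceil$. Put
$$s=12+\left\lceil\sqrt{2(c+2)(\log n)/d}\,\right\rceil,\qquad h=8s+2+\lceil\log(10d)\rceil.$$

Each vertex draws a tag of $\lceil(c+4)\log n\rceil$ random bits, and we apply Lemma 4. A cluster that is a whole component takes its leader as its label. Let $H$ be obtained by contracting each other cluster to its leader. Its components have diameter at most $D$. The input edge records hold its edges, in addition to their original endpoints, and the record of each leader holds a loop. We run Algorithm 1 on $H$.

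Lines 5–7 take $O(1)$ steps. The table of a leader $x$ consists of the nodes of depth at most $4s$ in the tree of its cluster. For line 10, a record that remembers $x$ reads the name of the root from $x$. At each node it makes an offer, reads the winner, and if necessary reads the name of one child. All insertions run together in $O(s)$ steps.

For line 11, read the position of a leaf as a block number followed by two numbers of $4s+1$ bits, which identify two table nodes. In that block the record of the leaf walks from the root to both nodes in $O(s)$ steps. If the nodes are different and both are occupied, the record holds the edge between their names from then on. Thus each vertex record holds at most one added edge, and no record is created.

Finally each vertex takes as its label the vertex at which the loop of its leader ended. The attempt takes
$$O(h\log^*n+sd)=O(\sqrt{d\log n})$$
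steps, since $\log^*n=O(d)$ and $\log d\cdot\log^*n=O(\sqrt{\log n})$. If tags collide we run the same schedule and skip any undefined operation.

Tags collide with probability at most $n^{-c-2}$. Also $s^2d\ge2(c+2)\log n$. By Lemma 3, an attempt with $d\ge\log D$ therefore succeeds with probability at least $1-n^{-c}$.

To test a labeling, each input edge raises the flag if its endpoints have different labels. If the flag is not raised the labeling is correct and we halt.

The full algorithm first runs $\lceil\sqrt{\log n}\,\rceil$ rounds of plain propagation and tests the result. If the test fails then $D>\sqrt{\log n}$. The algorithm then makes attempts, starting from $d=\lceil\log\log n\rceil$ and testing after each. After a failure it replaces $d$ by $\min\{2d,\lceil\log n\rceil\}$. The first value with $d\ge\log D$ is $O(\log D)$, and the costs up to that attempt sum geometrically to $O(\sqrt{\log n\log D})$. ∎

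The algorithm also keeps Burkhardt's rule that the edge count should not grow. A cluster with a tree has at least $2^h-1$ internal edges, which become loops, and it adds fewer than $2^h$ edges. So $H$ never has more than $m$ edges that are not loops.

## 7 Comparison-based algorithms

From now on algorithms are deterministic. We will run them on infinite graphs of bounded degree, with the flags fixed in advance. Any rule left undefined on some finite view is extended arbitrarily within the model. After $\tau$ steps the names in a record lie within distance $3^\tau$ of the initial record it descends from. Each vertex therefore sees finitely many records, and the run is well defined.

Both lower bounds compare two runs on graphs that share some vertices. The shared vertices have the same identifiers, or just the same order if the algorithm is comparison-based. A shared vertex *agrees at step $\tau$* if the multiset of records naming it before that step is the same in both runs. It then makes the same choices in both. Two vertices are *linked* if they are equal or some record of the first run names both.

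**Claim 1.** *If every vertex within two links of $v$ before step $\tau$ agrees at step $\tau$, then $v$ agrees at step $\tau+1$.*

*Proof.* In either run, consider a record that names $v$ after the step. It replaced a record $\rho$ that named some $w$, where $w=v$ or $v$ is a label of $w$. If $w\ne v$, then some record named both $v$ and $w$. Since $v$ agrees, that record exists in both runs, so $w$ is linked to $v$.

Thus $w$ agrees, and $\rho$ has the same multiplicity in both runs. Every vertex named by $\rho$ is within two links of $v$ and also agrees. So $\rho$ sees the same information in both runs and is replaced by the same records. ∎

Fix $k\ge2$ and $t\ge1$, and put
$$\Delta=15kt,\qquad W=(k+1)^{20t},\qquad M=3^tW.$$
Our graphs will have $\Delta$ directions, of lengths $a_1,\dots,a_\Delta$. For a $t\times k$ integer matrix $\beta$ define
$$\Gamma=\{\gamma_1+\dots+\gamma_t:\ \gamma_\tau\in\{0,\beta_{\tau,1},\dots,\beta_{\tau,k}\}\},\qquad \Lambda=\Gamma+\Gamma-\Gamma-\Gamma.$$
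Note that $0\in\Gamma$ and $\Lambda=-\Lambda$. Direction $j$ is *hidden from $\beta$* if $\Lambda$ contains none of $a_j$, $2a_j$, and $a_j\pm a_i$ for $i\ne j$.

**Lemma 5.** *There are distinct $a_1,\dots,a_\Delta\in\{1,\dots,W\}$ such that, for every $\beta$ with entries in $[-M,M]$, some direction is hidden from $\beta$.*

The proof is a counting argument, given in Appendix A. Fix such lengths.

The *line* is the graph on $\mathbb Z$, in its usual order, with edges $\{x,x+a_i\}$ for all $x$ and $i$. A comparison-based run on the line is invariant under translation. Hence there is a matrix $\beta$ such that in step $\tau\le t$ each vertex $x$ publishes
$$x+\beta_{\tau,1},\ \dots,\ x+\beta_{\tau,k}.$$
The largest difference between two names of a record at most triples in a step. It is at most $3^{\tau-1}W$ before step $\tau$, so the entries of $\beta$ lie in $[-M,M]$.

The *plane $P_j$* has vertex set $\mathbb Z^2$, ordered lexicographically, and edges $\{p,p+e_i\}$. Here $e_j=(a_j,1)$, and $e_i=(a_i,0)$ for $i\ne j$. The second coordinate is the *row*. Only direction $j$ changes the row, and the projection $\pi(x,y)=x$ maps $P_j$ onto the line.

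**Lemma 6.** *Let $\beta$ come from the run on the line, and let $j$ be hidden from $\beta$. In each step $\tau\le t$ on $P_j$, the labels of $(x,y)$ are $(x+\beta_{\tau,1},y),\dots,(x+\beta_{\tau,k},y)$. Before that step, two names of a record differ by at most $3^{\tau-1}W$ in the first coordinate and by at most one in the row.*

*Proof.* We use induction on $\tau$ and maintain one more statement. Before the step, $\pi$ gives a bijection, with multiplicities and data, from the classes of plane records under vertical translation to the line records. This holds initially.

All earlier labels were horizontal shifts by entries of $\beta$. So a record descended from the edge $\{p,p+e_i\}$, or from the vertex $p$, has its names in
$$p+\{0,e_i\}+(\Gamma\times\{0\}).\tag{1}$$
Together with the bijection, this gives the bounds on differences.

Two names seen by a vertex $v$ each share a record with $v$. By (1) their difference has the form
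$$\varepsilon e_i+\varepsilon'e_{i'}+(\xi,0),\qquad \varepsilon,\varepsilon'\in\{-1,0,1\},\quad \xi\in\Lambda.$$
Suppose they have the same first coordinate but different rows. Then the total coefficient of $e_j$ is nonzero. The first coordinate shows that $\Lambda$ contains $a_j$, $2a_j$, or $a_j\pm a_{i''}$ for some $i''\ne j$. This is impossible, so $\pi$ is injective on the names seen by $v$, and it preserves their order.

In particular $\pi$ is injective on the names of each record. A line record that names $\pi(v)$ therefore has exactly one vertical translate of its lift that names $v$. Thus $v$ and $\pi(v)$ see the same records up to an order-preserving renaming, and they make the same choices.

Let $z$ be a label of $v$ in this step. Then $\pi(z)-\pi(v)$ is an entry of $\beta$ and so lies in $\Gamma$. If $z$ were in another row, (1) would put $\pm a_j$ in $\Gamma+\Gamma-\Gamma\subseteq\Lambda$. So the labels are as claimed.

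The names seen by a record, including the new labels, still lie in the set (1). Since $a_j\notin\Lambda$, the map $\pi$ is injective and order-preserving on that set. The record makes the same choices as its projection, and the bijection is maintained. ∎

**Theorem 2.** *Let $k\ge2$, $t\ge1$ and $n\ge(k+1)^{30t}$. There is a connected graph on $\{1,\dots,n\}$, of diameter at most $8t+2$, on which no deterministic comparison-based label propagation algorithm with $k$ labels converges within $t$ steps.*

*Proof.* In $P_j$ call $x-ya_j$ the *column* of $(x,y)$, and put
$$\|(x,y)\|=\max\{|y|,\ |x-ya_j|/M\}.$$
Let $G_j$ be the subgraph of $P_j$ induced by the vertices of norm at most $2t$.

Take disjoint copies of $G_1,\dots,G_\Delta$ and add a bridge vertex adjacent to every vertex of row $-2t$ in every copy. The number of vertices so far is
$$\Delta(4t+1)(4tM+1)+1\le(k+1)^{30t}.$$
Attach leaves to the bridge until there are $n$ vertices. Assign identifiers in any way that keeps the order within each $G_j$. Moving by $-e_j$ preserves the column, so every vertex is within distance $4t+1$ of the bridge. This graph $G$ does not depend on the algorithm.

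Now fix an algorithm and fix the flags to those of its run on $G$. Run it on the line to obtain $\beta$, and choose a hidden direction $j$ by Lemma 5. Compare the run on $P_j$ with the run on $G$.

The vertices of $G_j$ of norm at most $2t-1$ have the same edges in both graphs, so they agree at step $1$. By Lemma 6, vertices linked before any step $\tau\le t$ differ by a vector of norm at most one. By Claim 1 and induction, the vertices of norm at most $2t+1-2\tau$ agree at step $\tau$.

The adjacent vertices $(0,0)$ and $e_j$ therefore agree at every step up to $t$. By Lemma 6 their labels lie in different rows, so the algorithm has not converged. ∎

Since $G$ is fixed in advance, the same proof allows the flag to be replaced by any amount of broadcast data.

On graphs of diameter $O(\log n)$, Theorems 1 and 2 give $O(\sqrt{\log n\log\log n})$ steps with randomness and $\Theta(\log n)$ steps without it, for comparison-based algorithms with constant $k$.

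## 8 Extending to other deterministic algorithms

An algorithm that reads identifiers can break the symmetry used in Section 7. We turn instead to a limit on the number of names that can cross one edge of a tree.

For a run on a tree and an edge $e$, let $X_0(e)$ contain the endpoints of $e$. Let $X_\tau(e)$ consist of $X_{\tau-1}(e)$ and all labels published by its members in step $\tau$. Then $|X_\tau(e)|\le2(k+1)^\tau$. Deleting $e$ splits the tree into two *sides*.

**Lemma 7.** *After $\tau$ steps, every record has a side of $e$ on which all of its names, if any, belong to $X_\tau(e)$.*

*Proof.* This holds initially. Suppose it holds after step $\tau-1$.

Let $x$ publish a label $z$ on the opposite side in step $\tau$. Some record named both, so $x$ or $z$ lies in $X_{\tau-1}(e)$. Either way $z\in X_\tau(e)$.

Now take a record whose names on side $A$ lie in $X_{\tau-1}(e)$. In a record that replaces it, a name on side $A$ is one of those names, or a label of one of them, or a label of a name on the other side. In each case it lies in $X_\tau(e)$. ∎

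**Theorem 3.** *There is a constant $C$ such that the following holds for all $k\ge2$, $t\ge1$ and $n\ge(k+1)^{Ct^4}$. Every deterministic label propagation algorithm with $k$ labels and one flag per step fails to converge within $t$ steps on some $n$-vertex forest whose trees have diameter at most $8t(t+1)$.*

*Proof.* First suppose the flags are fixed in advance. Put $K=2(k+1)^t$ and $q=2(2K+1)^t$.

Erdős and Sachs [9] showed that for all $q,g\ge3$ there is a $q$-regular graph of girth at least $g$ with $q^{O(g)}$ vertices. Let $F_0$ be a connected such graph of girth greater than $8t(t+1)$. It has $n_0=(k+1)^{O(t^4)}$ vertices, to which we give distinct identifiers.

Let $T_0$ be the universal covering tree of $F_0$, where each vertex carries the identifier of its image. Identifiers repeat in $T_0$, so we extend the algorithm. A vertex that sees two different names with one identifier publishes only itself, with empty data and replies. A record that sees such a pair is deleted. Runs are then invariant under automorphisms that preserve identifiers.

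For $j=0,\dots,t$ we construct three objects, each contained in its predecessor:

- a connected subgraph $F_j$ of $F_0$ with at least $(2K+1)^{t-j}$ times as many edges as vertices;
- a component $C_j$ of the preimage of $F_j$ in $T_0$, called the *core*;
- a subtree $T_j\supseteq C_j$ of $T_0$, lying within distance $4tj$ of $C_j$ and preserved by every covering transformation that preserves $C_j$.

The *territory* of a core vertex is its component in $T_j$ after the core edges are deleted. We maintain the following invariant.

> $(\ast)$ In the run on $T_j$, for every edge $e$ of $C_j$, the set $X_j(e)$ lies in the two territories at the ends of $e$.

All of this holds for $j=0$ with $C_0=T_0$.

*Truncation.* The invariant limits how fast information travels. Suppose that after at most $j$ steps a record has two names separated by three or more core edges. Apply Lemma 7 to the second of those edges, $e$. One of the two names lies in $X_j(e)$, contrary to $(\ast)$. So a link spans at most two core edges.

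Let $Z$ be a subtree of $C_j$. To *truncate around $Z$*, keep only the territories of the core vertices within distance $4t$ of $Z$. Compare the runs on $T_j$ and on the truncated tree. Territories within core distance $4t-1$ of $Z$ agree at step $1$. By Claim 1, those within distance $4t-1-4(\tau-1)$ agree at step $\tau$, for $\tau\le\min\{j+1,t\}$. In particular, the territories of $Z$ and of its core neighbors agree at all these steps.

*Inductive step.* Let $j<t$, and run $j+1$ steps on $T_j$. For a core edge $e$, consider a member of $X_{j+1}(e)$ outside the two territories at its ends. The path from $e$ to that member starts with a core edge $e'$ adjacent to $e$. We say that $e$ *blocks* $e'$.

Each edge blocks at most $K$ edges. Any two edges of $C_j$ with the same image are related by a covering transformation that preserves $C_j$, and hence $T_j$. So blocking passes to the edges of $F_j$. No edge there blocks itself, since adjacent edges of $T_0$ have different images.

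A digraph without loops and of out-degree at most $K$ can be properly colored with $2K+1$ colors. Take a largest color class of edges of $F_j$. In the graph that it forms on $V(F_j)$, let $F_{j+1}$ be a component with the greatest ratio of edges to vertices. This ratio is at least $(2K+1)^{t-j-1}$, and no edge of $F_{j+1}$ blocks another.

Choose a component $C_{j+1}\subseteq C_j$ of the preimage of $F_{j+1}$, and obtain $T_{j+1}$ by truncating $T_j$ around it. The distance bound follows. A covering transformation that preserves $C_{j+1}$ preserves the component $C_j$ containing it, hence $T_j$, and hence $T_{j+1}$.

Let $e$ be an edge of $C_{j+1}$. By $(\ast)$ and the truncation argument, the members of $X_j(e)$ publish the same labels on $T_j$ and $T_{j+1}$ through step $j+1$. So $X_{j+1}(e)$ is the same in both runs. The path from $e$ to any of its members either uses no edge of $C_j$ or starts with a blocked edge. Blocked edges are not in the subtree $C_{j+1}$, so in both cases the path uses no edge of $C_{j+1}$. This proves $(\ast)$ for $j+1$.

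*The finite tree.* The graph $F_t$ has at least as many edges as vertices, so it has a cycle. Thus $C_t$ contains a path $u',u,w,w'$. By $(\ast)$, through step $t$ the labels of $u$ lie in the territories of $u'$ and $u$, and the labels of $w$ lie in those of $w$ and $w'$. So $u$ and $w$ have different labels at each of these steps.

This remains true after truncating $T_t$ around $u$. The resulting tree has radius at most $4t+4t^2$. Its diameter is less than the girth of $F_0$, so its identifiers are distinct and it is a legal input.

Finally we allow the flags to depend on the run. Choose $C$ so that $n\ge2^tn_0$. Build one tree for each of the $2^t$ sequences of flags, using disjoint sets of identifiers. Take their union and make all unused identifiers isolated vertices. The actual flags form one of these sequences, and the tree built for that sequence does not converge within $t$ steps. ∎

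Two gaps remain. For graphs of polylogarithmic diameter, we place general deterministic label propagation only between $(\log n)^{1/4}$ and $\log n$ steps. For randomized label propagation, we do not know whether $(\log D+\log\log n)^{O(1)}$ steps are possible.

## Appendix A Hidden directions

**Lemma 5.** *There are distinct $a_1,\dots,a_\Delta\in\{1,\dots,W\}$ such that, for every $\beta$ with entries in $[-M,M]$, some direction is hidden from $\beta$.*

*Proof.* Choose the $a_i$ independently and uniformly. Fix $\beta$. We have $|\Lambda|\le(k+1)^{4t}$ and $16\Delta=240kt\le(k+1)^{6t}$, so
$$16\Delta|\Lambda|\le\sqrt W.$$

Suppose no direction is hidden. For each $j$ choose one relation that shows this. It involves at most one other index, which we call the partner of $j$. The digraph of partners has no loops and out-degree at most one, so it is 3-colorable. Hence there is a set $J$ of $\Delta/3=5kt$ indices, none of which has its partner in $J$.

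Fix $J$ and the values $a_i$ for $i\notin J$. For $j\in J$, at most $2\Delta|\Lambda|$ values of $a_j$ satisfy a relation with no partner or with a partner outside $J$. There are at most $2^\Delta$ choices of $J$. So the probability that no direction is hidden from $\beta$ is at most
$$2^\Delta\left(\frac{2\Delta|\Lambda|}{W}\right)^{\Delta/3}=\left(\frac{16\Delta|\Lambda|}{W}\right)^{5kt}\le W^{-5kt/2}.$$

There are $(2M+1)^{kt}\le W^{2kt}$ matrices $\beta$. The probability that one of them has no hidden direction is at most $W^{-kt/2}<1/2$. Two of the $a_i$ coincide with probability at most $\Delta^2/W<1/2$. Some choice therefore avoids both events. ∎
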